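\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,tikz,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{invariant}[theorem]{Invariant}

\newcommand{\ee}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathcal C}
\newcommand{\im}{\bar m}

\title{It Is Undecidable Whether Two Lions Can Catch a Man\\ from Given Starting Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Littlewood asked whether two lions can catch a man in a bounded region with lakes, all three being points that move in continuous time with at most unit speed. In a polygonal region, it is known that one lion never succeeds, that three always do, and that two sometimes do. When are two enough?

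We prove that no algorithm can tell, given a polygonal region with rational corners and three rational starting points. From a two-counter machine we build an instance in which the lions catch the man in bounded time if the machine halts, and the man survives forever if it does not. The problem stays undecidable when the number of lakes is bounded by a suitable constant, and for every rational capture radius. There is even one fixed region in which it is undecidable from which starting points, with coordinates in $\QQ(\sqrt2)$, the lions win. Finally, the time that two lions need has no computable bound in terms of the size of the instance.
\end{abstract}

\section{Introduction}

A lion and a man with the same top speed are shut in a circular arena. Rado asked how the lion should go about catching the man, and Besicovitch discovered that it cannot be done~\cite{littlewood}. The man needs only an arbitrarily small disk for his escape, so a single lion also fails in every polygon. Two lions do succeed in the circular arena, and Littlewood asked whether they succeed in a bounded region with lakes; see~\cite{bollobas}.

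The first answers came from the cop and robber game on graphs. Aigner and Fromme~\cite{aigner} proved that three cops suffice on a planar graph and that two fail on the dodecahedron. Berarducci and Intrigila~\cite{berarducci} carried this example over to continuous motion along the edges. Bhadauria et al.~\cite{bhadauria} showed that three lions are sufficient, and sometimes necessary, in a polygon with holes when the players take turns. Abrahamsen, Holm, Rotenberg, and Wulff-Nilsen~\cite{ahrw} proved that three lions suffice in continuous time among finitely many rectifiable lakes, and gave a detailed polygonal example in which two do not.

In continuous time, then, only the game with two lions has an outcome that depends on the instance, and a complete answer to Littlewood's question would be a criterion for who wins it. There are reasons to hope for one. On a graph, the winner can be found in polynomial time for any fixed number of cops~\cite{berarducci}. Karnad and Isler~\cite{karnad} determine the winner from the starting points in a game with one lion and a circular obstacle. Ames et al.~\cite{ames} give sufficient conditions, and algorithms for checking some of them, for two lions to win in discrete time. The classical hardness results concern richer games. Kinnersley~\cite{kinnersley} proves EXPTIME-completeness on graphs when the number of cops is part of the input, and Reif and Tate~\cite{reif} prove EXPTIME-hardness for pursuit among polyhedral obstacles in three dimensions.

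We show that there is no effective criterion: two lions and a man in a polygon can carry out an arbitrary computation. The game has no step length or other built-in scale, so the computation must come from the shape of the region. As in the definition of the game in~\cite{blw,ahrw}, the starting points are part of the instance. We do not settle the variant in which the man chooses where to start.

In Section~\ref{sec:main}, we state the results and reduce the halting problem to a game played with one real number. In Section~\ref{sec:region}, we turn a plane graph into a polygonal region in a way that is useful to both players. Section~\ref{sec:graph} describes the graph, and Sections~\ref{sec:man} and~\ref{sec:lions} give the strategies of the man and of the lions.

Several ingredients are borrowed. Miller~\cite{miller} used irrational constants to simulate counters in timed automata. Letting one player challenge the other's claim that a counter is zero is a standard device in counter games; see~\cite{niskanen}. Guarding a shortest path and escaping on the dodecahedron are due to Aigner and Fromme. Thickening a graph so that the region projects back onto it follows~\cite{ahrw}, where it serves the man only. The last moments of the hunt use the parallel pursuit described by Jankovi\'c~\cite{jankovic}. What is new is a planar chase that forces both lions along prescribed routes, so that their delays store a real number on which both players can operate.

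\subsection{Definitions}

A \emph{polygonal region} $R$ is the closure of a bounded connected open set whose boundary consists of finitely many pairwise disjoint simple polygons. Its \emph{lakes} are the bounded components of $\RR^2\setminus R$. An \emph{instance} is such a region together with starting points for the man and two lions. It is \emph{rational} if all corners and starting points have rational coordinates.

Strategies are as in Bollob\'as, Leader, and Walters~\cite{blw}. Each player traces a $1$-Lipschitz path $[0,\infty)\to R$. A \emph{strategy} assigns paths for one side to the paths of the other, in such a way that the output on $[0,t]$ depends only on the input on $[0,t]$. With \emph{capture radius} $\rho\geq0$, the man is caught when his geodesic distance to a lion is at most $\rho$. Littlewood's game is the case $\rho=0$. A strategy for the lions is \emph{winning} if it always catches the man, and one for the man is winning if he is never caught.

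Following~\cite{ahrw}, a strategy for the man is \emph{equitemporal} with period $\Delta$ if, for each integer $k\geq0$, his path up to time $(k+1)\Delta$ depends only on the lions' paths up to time $k\Delta$. Such a strategy can be played against any strategy of the lions, one period at a time. If it is winning, the lions therefore have no winning strategy.

\section{Undecidability for Two Lions}\label{sec:main}

A \emph{two-counter machine} has finitely many states. Each state either halts, or increments a counter and passes to another state, or tests a counter. A test passes to one state if the counter is zero, and otherwise decrements it and passes to a second state. On input $n$, the counters start at $(n,0)$. There is a machine for which the set of inputs leading to a halt is undecidable~\cite{minsky}.

\begin{theorem}\label{thm:main}
For every two-counter machine $\CC$, there are a number $h$ and an algorithm that, given an input $n$ and a rational capture radius $\rho\geq0$, constructs a rational instance with at most $h$ lakes and the following properties.
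\begin{enumerate}
\item If $\CC$ halts on $n$, the lions have a strategy that catches the man in bounded time.
\item Otherwise, the man has an equitemporal winning strategy.
\end{enumerate}
Hence, for each rational $\rho\geq0$, it is undecidable whether two lions have a winning strategy in a given rational instance, even if the number of lakes is bounded by a suitable absolute constant.
\end{theorem}

The same construction gives the following results. In the \emph{discrete time} game, the man and the lions take turns, the man first, and each player moves a geodesic distance of at most $1$ in a turn.

\begin{theorem}\label{thm:variants}
Let the capture radius be $0$.
\begin{enumerate}
\item[(a)] There is a fixed polygonal region with rational corners for which it is undecidable whether two lions win from given starting points with coordinates in $\QQ(\sqrt2)$.
\item[(b)] Among rational instances in which two lions can win in bounded time, the time they need is not bounded by any computable function of the size of the instance.
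\item[(c)] It is undecidable whether two lions win a given rational instance in discrete time.
\item[(d)] It is undecidable whether two lions win the continuous game from given starting points on a planar cubic graph with edge lengths in $\QQ(\sqrt2,\sqrt5)$.
\end{enumerate}
\end{theorem}

In our instances, the man runs around a ring while the lions take turns dropping in just behind him. If he hesitates, they trap him. If they stray from their routes, he slips into a dodecahedron and stays there. One lion is late by a constant plus a multiple of a real number $x$, and the other by a constant minus the same multiple of $x$. The lions win when $x$ leaves a prescribed interval, since one of them then arrives in time. We first show that one such number is enough to compute with.

\subsection{Computing with one real number}

Let $\Lambda=\QQ+\QQ\sqrt2+\QQ\sqrt5$. An \emph{instruction} consists of an owner, which is the man or the lions, two numbers in $\Lambda$, and a bounded open interval with endpoints in $\Lambda$. The owner adds one of the two numbers to $x$. Then comes the \emph{test}: if the result is outside the interval, the lions win. A \emph{program} is a finite list of instructions, executed cyclically from a start value of $x$.

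\begin{lemma}\label{lem:piecewise}
Let $\tau_0<\dots<\tau_k$ and $c_1,\dots,c_k$ be in $\Lambda$. There is a list of $2k+1$ instructions owned by the man with the following effect. If $\tau_{j-1}<x<\tau_j$, he has exactly one way to pass all tests, and it turns $x$ into $x+c_j$. If $x\in\{\tau_1,\dots,\tau_{k-1}\}$, he has none.
\end{lemma}

\begin{proof}
Given $\tau$ and $c$, take an integer $W$ larger than $|\tau|$, $|c|$, and every possible value of $|x|$. Let the man add $0$ or $10W$ with test interval $(\tau,\tau+10W)$, and then add $0$ or $c-10W$ with test interval $(-2W,2W)$. He must leave $x$ unchanged if $x>\tau$, he must turn it into $x+c$ if $x<\tau$, and he loses if $x=\tau$.

Choose an integer $C$ with $\tau_0+c_j+C>\tau_k$ for all $j$. Use the above pair of instructions with $(\tau,c)=(\tau_j,c_j+C)$ for $j=1,\dots,k$. Once $x$ has been changed, it exceeds $\tau_k$ and is not changed again. A last instruction, with a sufficiently large interval, subtracts $C$.
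\end{proof}

\begin{lemma}\label{lem:program}
From $\CC$ and $n$, we can construct a program with start value $1/2$, and with length bounded in terms of $\CC$, such that the following holds. If $\CC$ halts on $n$, the lions can win within a bounded number of instructions. The man has a strategy that passes the first $k$ tests whenever $\CC$ runs for at least $k$ steps.

Alternatively, the program can be made independent of $n$, with a start value in $\QQ(\sqrt2)\cap(0,1)$.
\end{lemma}

\begin{proof}
We first describe a game on a finite directed graph with labelled arcs. The owner of the current node chooses an outgoing arc, whose label is added to a number $\omega\in\RR/\ZZ$. The lions win if $\omega$ becomes $0$.

Put $\beta_1=\sqrt2$ and $\beta_2=\sqrt5$, and represent the counters $(n_1,n_2)$ by $\omega=1/2+n_1\beta_1+n_2\beta_2$. Recall that $1,\beta_1,\beta_2$ are linearly independent over $\QQ$. The lions own a node $\Omega$ with loops labelled $-\beta_1$ and $-\beta_2$, and nodes $\Omega_j$, $j=1,2$, whose only arc is a loop labelled $-\beta_{3-j}$. Each state of $\CC$ is also a node. A state incrementing counter $j$ has an arc labelled $\beta_j$ to its successor. A halting state has an arc labelled $-1/2$ to $\Omega$. At a state testing counter $j$, the man moves along an arc labelled $0$ to one of two nodes owned by the lions, thereby making a claim.
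\begin{itemize}
\item If he claims $n_j=0$, the lions go to the corresponding successor with label $0$, or challenge him by going to $\Omega$ with label $-1/2-\beta_j$.
\item If he claims $n_j>0$, the lions go to the corresponding successor with label $-\beta_j$, or challenge him by going to $\Omega_j$ with label $-1/2$.
\end{itemize}
When $n_1,n_2\geq0$, the lions can reach $\omega=0$ after a challenge if and only if the claim was false, and they can reach it from a halting state. If $\CC$ halts, they thus win in a bounded number of moves by challenging the first false claim, if there is one. A truthful man cannot lose before $\CC$ halts. To load the input, we either add a start node with an arc labelled $n\sqrt2$, or start with $\omega=1/2+n\sqrt2$.

Number the nodes $0,\dots,k-1$, with $0$ as the start, and duplicate arcs so that each node has exactly two. Encode the node $\nu$ and $\omega\in(0,1)$ by $x=\nu+\omega$. The program lets the man add $0$ or $k$ and the lions add $0$ or $2k$, both with test interval $(0,4k)$. The integer part of $x$ now records the node and one bit from each player, and the owner's bit selects an arc. The map to the encoding of the next position is a translation on each of at most $8k$ open intervals. The breakpoints are the integers, which do not occur, and the points where the new $\omega$ is $0$. Lemma~\ref{lem:piecewise} completes the program.
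\end{proof}

\section{From a Graph to a Region}\label{sec:region}

Let $G$ be a connected simple cubic plane graph in which each edge has a length $\alpha_0+\alpha_1\sqrt2+\alpha_2\sqrt5$, with rational $\alpha_0>0$ and $\alpha_1,\alpha_2\geq0$. We regard $G$ as a metric space with distance $d$.

\subsection{Building the region}

Draw $G$ with rational corners and with edges made of horizontal and vertical segments, as is possible for any plane graph of maximum degree at most four~\cite{tamassia}. Scale the drawing so that each edge is shorter than half of its $\alpha_0$. Choose a rational $u>0$ such that $40u$ is less than every $\alpha_0$, and such that the disks of radius $10u$ around the vertices are disjoint and each meets the drawing in three radii.

\emph{Rooms.} At a vertex $v$, choose coordinates in which the edges leave the origin to the left, to the right, and upwards. The \emph{room} of $v$ is the triangle with corners $o=(0,0)$, $p=(4u,0)$, and $q=(0,3u)$. One edge leaves the room at each corner, and we call these edges $e_o,e_p,e_q$. Give $o,p,q$ the \emph{weights} $u,3u,2u$. The length of each side is then the sum of the weights of its ends.

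\emph{Tracks.} The part of a drawn edge between its two rooms is its \emph{track}. We lengthen each track, outside the disks, until its length plus the weights of its ends equals the length of the edge in $G$. Replacing a short horizontal segment $xy$ by the path $x,\,x+tw,\,y+tw,\,y$ adds $2t\|w\|$ to the length, and vertical segments are treated likewise. We use $w=(0,1)$, $(1,1)$, and $(1,2)$ on three separate stretches. With many such teeth and small rational $t$, we get exactly the missing length without creating intersections.

\emph{Pockets.} A \emph{straight pocket} is a flat isosceles triangle on a segment, called its \emph{base}. A \emph{corner pocket} has as base a short piece $xby$ of a track around a corner $b$. It is the union of two triangles $xbz$ and $ybz$, where $bz$ splits the reflex angle at $b$ into two obtuse angles. The \emph{foot} of a point in any of these triangles is the nearest point on the side that belongs to the base. The two definitions agree on $bz$.

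At each vertex, put a straight pocket below the segment from $(-u,0)$ to $(5u,0)$, and one to the left of the segment from $(0,2u)$ to $(0,4u)$. Put a corner pocket at each corner of a track. Cover each remaining stretch of a track by one or two straight pockets that avoid the rooms. We do this so that consecutive pockets lie on opposite sides and have bases overlapping in a segment, while all other bases are disjoint. Choose all corners rational, and make the pockets so flat that distinct pockets and rooms meet only on tracks and on the sides $op$ and $oq$.

Let $R$ be the union of the rooms and pockets. Near each of its points, $R$ is a disk or a single sector. It is therefore a polygonal region, with one lake for each bounded face of $G$. A pocket can be left only through its base, and a room only through $op$ or $oq$.

We define a map $\pi\colon R\to G$. In the room of $v$, a point at distance $t\leq w$ from a corner of weight $w$ is sent to the point at distance $w-t$ from $v$ on the edge of that corner. The rest of the room is sent to $v$. This is well defined since the three disks involved are mutually tangent. Each track is sent by arc length to the remaining part of its edge, and a point in a pocket has the same image as its foot. The map $\pi$ is continuous, and it is $1$-Lipschitz on each triangle. Hence the \emph{image} of a player moves with at most unit speed in $G$. We write $m$ for the position of the man and $\im=\pi(m)$.

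Put $\eta=4u$, so that every edge is longer than $10\eta$. A point of $G$ is \emph{plain} if its distance to every vertex is at least $\eta$. Every simple path in $G$ with plain ends has a \emph{lift}, made of pieces of tracks and sides of rooms, which $\pi$ maps onto it by arc length. When we say that a player stands at a plain point, or is on such a path, we mean that he is at the corresponding point of the track or the lift.

\subsection{Finishing the hunt}

We say that the lions \emph{win} from a position if they can catch the man within a time that depends only on $R$.

\begin{lemma}\label{lem:triangle}
Suppose that the man is in a triangle $T\subseteq R$ that he can leave only through two sides $D_1,D_2$. Suppose that for $j=1,2$, the lion $l_j$ is on $D_j$ and $\|l_j-y\|\leq\|m-y\|$ for all $y\in D_j$. Then the lions win.
\end{lemma}

\begin{proof}
We let the lions move in the whole plane. This is harmless, since the nearest point map onto $T$ is $1$-Lipschitz and fixes the man. The lion $l_j$ runs along the line through $D_j$ until it meets the orthogonal projection of the man on this line. By the assumed inequality, this happens no later than the man can reach a point of $D_j$.

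From then on, the lion keeps the same projection as the man and spends its remaining speed $\sqrt{1-\langle m',w_j\rangle^2}$ on moving towards him, where $w_j$ is a unit vector along $D_j$. It stays between the man and his projection, so he cannot reach $D_j$ uncaught. As $w_1$ and $w_2$ are not parallel, the two remaining speeds have a sum bounded below by a positive constant. Since $T$ is bounded, a lion reaches the man in bounded time.
\end{proof}

\begin{lemma}\label{lem:pocket}
The lions win if the man is in a pocket and a lion is at his foot. They also win if $\im$ is plain and a lion is on the track of the same edge, within distance $\rho$ of $\im$ along the edge.
\end{lemma}

\begin{proof}
The first lion stays at the foot, so the man cannot leave the pocket. The second goes to another side of the pocket, or to $bz$ in a corner pocket, and walks along this segment until it is at the point of the segment nearest to the man. Lemma~\ref{lem:triangle} now applies.

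In the second statement, the man is in a pocket and his foot is on the track. The lion runs towards the foot along the track and the base, so its distance to the foot does not grow. Either the man touches the base and is caught, or the lion reaches the foot in bounded time.
\end{proof}

When describing strategies for the lions, we may thus assume that $\im$ never reaches a plain point at which a lion stands.

Let $\Gamma$ be a shortest path in $G$ with plain ends $w,w'$. A lion $l$ on $\Gamma$ \emph{guards} $\Gamma$ if $d(l,w)\leq d(\im,w)$ and $d(l,w')\leq d(\im,w')$. By the triangle inequality, $d(l,y)\leq d(\im,y)$ then holds for all $y\in\Gamma$. The lion can keep guarding: it lets its distance from $w$ be the median of its initial distance, $d(\im,w)$, and $|\Gamma|-d(\im,w')$. A lion that starts at $w$ and walks along $\Gamma$ guards $\Gamma$ as soon as $d(l,w')\leq d(\im,w')$. Until then it is closer to $w$ than $\im$ is.

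For an edge $e$ at a vertex $v$, let the \emph{arc} $S(v,e)$ consist of the points within distance $\eta$ of $v$ on the other two edges. A lion \emph{closes $e$ at $v$} if one of the following holds.
\begin{itemize}
\item We have $\im\in S(v,e)$, and the lion is on the arc at $\im$.
\item We have $\im\notin S(v,e)$, and the lion can get onto the arc at $v$ within time $d(\im,v)$.
\end{itemize}
We use this only when $\im$ has no way into the arc except along $e$. The lion then keeps closing $e$ by running to $v$ if necessary, and following $\im$ whenever it is in the arc. After a bounded time the lion is on the arc, and $\im$ can never pass an end of the arc. A lion guarding a path through $v$ that does not use $e$ closes $e$ at $v$.

\begin{lemma}\label{lem:traps}
The lions win in each of the following situations.
\begin{enumerate}
\item[(a)] One lion closes $e$ at $v$, the other stands at a plain point $w$ of $e$, and $\im$ is in $S(v,e)$ or between $v$ and $w$ on $e$.
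\item[(b)] The lions close an edge $e$ at its two ends $v$ and $v'$, one lion at each, and $\im\in e\cup S(v,e)\cup S(v',e)$.
\item[(c)] A vertex $v$ has the edges $e_1=vv_1$, $e_2=vv_2$, and $e_3$. One lion guards a shortest path through $v_1$ and $v_2$ that uses neither $e_1$ nor $e_2$, and the other stands at a plain point $w$ of $e_3$. The point $\im$ is in the tree formed by $e_1$, $e_2$, $S(v_1,e_1)$, $S(v_2,e_2)$, and the part of $e_3$ from $v$ to $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Wait until the first lion is on its arc, and let the second walk along $e$ until it is at distance $\eta$ from $v$. Now $\im$ is confined to the points within distance $\eta$ of $v$. Denote the three arcs at $v$ by $S_{op},S_{oq},S_{pq}$ according to the edges they use. A lion \emph{shadows} an arc if it stays at the point of the arc nearest to $\im$, as the first lion already does. A lion at an end of an arc can start shadowing it by walking along it, and meanwhile $\im$ cannot pass that end.

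We arrange that $S_{op}$ and $S_{oq}$ are shadowed. If $e=e_q$, the second lion takes $S_{oq}$. If $e=e_p$, it takes $S_{op}$. If $e=e_o$, it takes $S_{op}$, after which the first lion runs to the end of $S_{pq}$ on $e_q$, arriving no later than $\im$ can, and takes $S_{oq}$.

If the man is now in a pocket, his foot is on the lift of $S_{op}$ or $S_{oq}$, so a lion is there and Lemma~\ref{lem:pocket} applies. Otherwise he is in the room, and the lions are on $op$ and $oq$. For a point $y$ on the side of the lion $l$, we have $\|l-y\|\leq d(\im,\pi(y))\leq\|m-y\|$, so Lemma~\ref{lem:triangle} applies.

(b) Wait until both lions are on their arcs. The image of the man needs time at least $5\eta$ to reach one of the two vertices, say $v'$. The lion there gets to the point of $e$ at distance $\eta$ from $v'$ in time at most $5u+\eta<3\eta$. We are then in situation (a).

(c) Let $w'$ be the point of $e_1$ at distance $\eta$ from $v$. The second lion walks from $w$ through $v$ towards $w'$ until it meets the point of this path that is nearest to $\im$ within the tree. If this happens at a plain point of $e_3$, the lion is at $\im$. If it happens at $w'$, we are in situation (a) for $e_1$. Otherwise the lion closes $e_2$ at $v$, and we are in situation (b) for $e_2$.
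\end{proof}

\section{A Graph That Runs a Program}\label{sec:graph}

Fix a program with a start value in $(0,1)$. By repeating it, we may assume that it has at least $25$ instructions. Our graph is a ring of $N\geq100$ \emph{cells}, four for each instruction, with indices taken modulo $N$. Cell $4j$ performs the addition in instruction $j$, and is a \emph{man cell} or a \emph{lion cell} according to the owner. The other cells are man cells in which both numbers to be added are $0$.

\subsection{The shape of a cell}

Cell $i$ is shown in Figure~\ref{fig:cell}. It shares the points $P=P_i$ and $Q=Q_i$ with the previous cell, and $P'=P_{i+1}$ and $Q'=Q_{i+1}$ with the next. These four points are midpoints of edges. We start from the following lengths.
\[
\begin{array}{llllll}
|PD|=1,&|DF|=2,&|FF'|=96,&|FM|=|MF'|=48,&|F'E|=2,&|EP'|=1,\\
|DK|=4,&|KX|=92,&|KZ|=56,&|QX|=|XQ'|=5,&|XZ|=36,&|XK'|=92,\\
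|K'Y|=3,&|YE|=1,&|MH|=72,&|HZ|=2.
\end{array}
\]
The edge $ZK'$ has length $56$ in a lion cell and $60$ in a man cell.

The vertices $H$ and $Y$ are \emph{gates}, and each has a \emph{haven} attached to it. A haven is a dodecahedron with edges of length $\lambda=1/10$, together with an edge of length $\lambda$ from the midpoint of one of its edges to the gate. All its points are within distance $1$ of the gate.

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,fill,inner sep=1.3pt},b/.style={circle,draw,fill=white,inner sep=1.3pt},n/.style={font=\scriptsize,fill=white,inner sep=1pt}]
\node[b,label=below:$P$] (P) at (0,0) {};
\node[v,label=below:$D$] (D) at (1.2,0) {};
\node[v,label=above:$F$] (F) at (2.6,0) {};
\node[v,label=below:$M$] (M) at (6,0) {};
\node[v,label=above:$F'$] (F2) at (9.4,0) {};
\node[v,label=below:$E$] (E) at (10.8,0) {};
\node[b,label=below:$P'$] (P2) at (12,0) {};
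\node[v,label=left:$K$] (K) at (1.2,2.4) {};
\node[v,label=right:$K'$] (K2) at (10.8,2.4) {};
\node[v,label=left:$Y$] (Y) at (10.8,1.1) {};
\node[v,label=left:$H$] (H) at (6,1.4) {};
\node[v,label=above right:$Z$] (Z) at (6,2.4) {};
\node[v,label=above:$X$] (X) at (6,4.2) {};
\node[b,label=above:$Q$] (Q) at (0,4.2) {};
\node[b,label=above:$Q'$] (Q2) at (12,4.2) {};
\foreach \s/\t/\w in {P/D/1,D/F/2,F/M/48,M/F2/48,F2/E/2,E/P2/1,D/K/4,K/X/92,K/Z/56,Q/X/5,X/Q2/5,X/Z/36,X/K2/92,K2/Y/3,Y/E/1,M/H/72,H/Z/2}
  \draw (\s) -- node[n] {\w} (\t);
\draw (Z) -- node[n] {56 or 60} (K2);
\draw (F) to[bend right=30] node[n] {96} (F2);
\draw (H) -- (6.8,1.4); \filldraw[fill=gray!40] (7,1.4) circle (0.2);
\draw (Y) -- (11.5,1.1); \filldraw[fill=gray!40] (11.7,1.1) circle (0.2);
\end{tikzpicture}
\caption{A cell. The gray disks are havens. The man runs from $P$ to $P'$, the rear lion from $P$ to $Q'$, and the front lion from $Q$ to $P'$.}
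\label{fig:cell}
\end{figure}

To make the graph cubic, we split two vertices, using new edges of a small rational length $\ee$. The vertex $X$ becomes a path $X^1X^2X^3$, with the edges from $Q$ and $K$ at $X^1$, the edge from $Z$ at $X^2$, and the edges from $K'$ and $Q'$ at $X^3$. The vertex $Z$ becomes an edge $Z^1Z^2$, with the edges from $X$ and $K$ at $Z^1$ and those from $H$ and $K'$ at $Z^2$. The graph remains plane. We keep writing $X$ and $Z$ when naming paths.

There are six \emph{routes} through the cell:
\begin{align*}
A&=PDFF'EP', & U&=PDKXQ', & V&=QXK'YEP',\\
B&=PDFMF'EP', & U'&=PDKZXQ', & V'&=QXZK'YEP'.
\end{align*}
The man will use $A$ or $B$, the \emph{rear} lion $U$ or $U'$, and the \emph{front} lion $V$ or $V'$. The lions thus exchange roles from one cell to the next. Before the splitting, all routes have length $102$, except that $V'$ has length $106$ in a man cell.

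\subsection{The exact lengths}

Let $\Phi\geq1$ be an integer bounding the absolute values of all numbers and interval endpoints in the program. Every value $x$ that occurs in a play satisfies $|x|\leq2\Phi$. If instruction $j$ has the interval $I$, put
\[
\theta_{4j}=\theta_{4j+3}=5\Phi,\qquad \theta_{4j+1}=\sup I,\qquad \theta_{4j+2}=-\inf I.
\]
Until we rescale the region at the very end, the capture radius $\rho$ is $0$ or $\ee$. With $\sigma_i=(-1)^i$, define the \emph{delays}
\[
a_i(x)=\rho+\ee(\theta_i+\sigma_ix),\qquad b_i(x)=\rho+\ee(5\Phi-\sigma_ix).
\]
When the man is at $P_i$ and the current value is $x$, the lions are meant to be $a_i(x)$ short of $P_i$ and $b_i(x)$ short of $Q_i$. Note that
\begin{equation}\label{eq:test}
x\text{ passes the test of instruction }j\iff a_{4j+1}(x)>\rho\ \text{ and }\ a_{4j+2}(x)>\rho.
\end{equation}

Write the two numbers of cell $i$ as $\sigma_i\gamma_0$ and $\sigma_i\gamma_1$ with $\gamma_0\leq\gamma_1$, and let $\gamma=\gamma_1-\gamma_0$. We refer to the two additions as \emph{option $0$} and \emph{option $1$}. For a constant $\kappa$ chosen below, we require
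\[
|A|=102+\ee\kappa,\qquad |U|=|A|+\ee(5\Phi-\theta_i+\gamma_0).
\]
The other lengths, and the routes that belong to each option, are as follows.
\[
\begin{array}{c|c|c}
&\text{man cell}&\text{lion cell}\\\hline
|B|&|A|+\ee\gamma&|A|\\
|U'|&|U|+2\ee\gamma&|U|+\ee\gamma\\
|V|&|A|+\ee(\theta_{i+1}-5\Phi-\gamma_0)&|A|+\ee(\theta_{i+1}-5\Phi-\gamma_1)\\
|V'|&\text{not adjusted}&|V|+\ee\gamma\\\hline
\text{option }0&(A,U,V)&(B,U,V')\\
\text{option }1&(B,U',V)&(B,U',V)
\end{array}
\]
If an option has the routes $(L,U^*,V^*)$ and turns $x$ into $x'$, then substitution gives
\begin{equation}\label{eq:update}
a_{i+1}(x')=b_i(x)+|V^*|-|L|,\qquad b_{i+1}(x')=a_i(x)+|U^*|-|L|.
\end{equation}
Let $\delta_i=|B|-|A|$ in cell $i$. We have $0\leq\delta_i\leq2\ee\Phi$, and $\delta_i=0$ unless $4$ divides $i$. For $|x|\leq2\Phi$, it follows that
\begin{equation}\label{eq:slack}
b_i(x)>\rho+2\ee\Phi,\qquad\text{and}\qquad a_i(x)>\rho\ \Longrightarrow\ a_i(x)>\rho+\delta_i+\delta_{i+1}.
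\end{equation}
For $i\equiv0,3\pmod 4$, the inequality $a_i(x)>\rho$ always holds.

Each of the edges $FF'$, $FM$, $KX$, $KZ$, $XK'$, and $ZK'$ lies on exactly one route, so we get the required lengths by adjusting these edges. Each adjustment is $\ee(\kappa+c)$ for some $c\in\Lambda$ that is independent of $\ee$ and $\kappa$. Let $\kappa$ be an integer multiple of $\sqrt2+\sqrt5$ so large that all coefficients of $\sqrt2$ and $\sqrt5$ are nonnegative. Then choose $\ee$ so small that the rational parts of the edge lengths stay positive, that $8\ee\Phi<10^{-3}$, and that the absolute values of all adjustments and the lengths of all new edges sum to less than $10^{-3}$. In particular, all delays are less than $10^{-3}$.

This defines $G$, and Section~\ref{sec:region} gives the region $R$. We write $\approx$ for equality up to $1/10$. Approximate distances can be read off Figure~\ref{fig:cell}, and we use the following facts.
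\begin{itemize}
\item The simple paths shorter than $103$ from $P$ to $P'$ are $A$ and $B$, and those from $P$ to $Q'$ are $U$ and $U'$. Those from $Q$ to $Y$ or $P'$ follow $V$ or, in a lion cell, $V'$.
\item We have $d(P,P')=d(P,Y)=|A|$, $d(P,Q')=|U|$, $d(Q,P')=|V|$, and $d(P,Q)\approx102$.
\item Since $N\geq100$, a walk shorter than $500$ from one of the cells $i-3,i-2,i-1$ to cell $i$ passes through $P$ or $Q$.
\end{itemize}

\section{The Strategy of the Man}\label{sec:man}

The man runs at full speed along lifts and changes his plans only at plain points. He keeps the images of the lions at distance more than $\rho$ from his own, which suffices since $\pi$ does not increase geodesic distances. In this section, we identify all players with their images. Let $\Delta=10^{-3}$. We say that a lion $l$ \emph{protects} a point $y$ if $d(l,y)\leq d(\im,y)+\rho$. If no lion protects $y$ and the man runs along a shortest path to $y$, then $y$ stays unprotected and he is not caught on the way.

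\begin{lemma}\label{lem:haven}
Suppose that at a multiple of $\Delta$, the man is at a plain point at distance at least $1$ from a gate that no lion protects. Then he can survive forever, making decisions only at multiples of $\Delta$.
\end{lemma}

\begin{proof}
No lion is in the haven, so its vertices are unprotected. The man runs towards a nearest vertex $v$ of the dodecahedron. Consider the first multiple of $\Delta$ at which his distance $t$ to $v$ is at most $\lambda/4$. He is then at a plain point, within distance $\lambda+t$ of the three neighbours of $v$ in the dodecahedron.

Suppose that one lion protects two of them. Its shortest paths to these neighbours avoid $v$, since its distance to $v$ exceeds $t+\rho$. The two neighbours are thus joined by a path avoiding $v$ of length at most $2(\lambda+t+\rho)<3\lambda$. This is impossible, as the dodecahedron has girth five. Hence some neighbour is unprotected. The man runs towards it and repeats the argument.
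\end{proof}

\begin{lemma}\label{lem:man}
Suppose that the man has a strategy in the program that passes the first $k$ tests, where $k$ may be infinite. Then he has an equitemporal strategy in $R$, with period $\Delta$, under which he is not caught before time $k$. Here he starts at $P_0$, and the lions start $a_0(x)$ short of $P_0$ and $b_0(x)$ short of $Q_0$, where $x$ is the start value.
\end{lemma}

\begin{proof}
The man plays the program in his head, following his strategy. By~\eqref{eq:test}, all delays $a_i$ that can arise during the first $k$ instructions exceed $\rho$. Until he leaves for a haven, he maintains the following invariant, which holds at the start.

\begin{invariant}\label{inv:man}
When the man is at $P_i$ and the current value is $x$, both lions are in the cells $i-3,i-2,i-1$. They can be named $l_r$ and $l_f$ so that
\[
a_i(x)\leq d(l_r,P_i)\leq7,\qquad d(l_f,Q_i)\geq b_i(x),\qquad d(l_f,P_i)>\rho+\delta_i.
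\]
\end{invariant}

Measure time from this moment, and write $a=a_i(x)$ and $b=b_i(x)$. In a man cell, the man takes the route $L$ of the option chosen by his strategy. In a lion cell, he takes $L=B$. On the way he makes the following checks.
\begin{itemize}
\item If $L=B$, he checks whether $H$ is protected at the first multiple of $\Delta$ at which he is within distance $1$ of $M$. The time is then $\approx50$, and his distance to $H$ is $\approx73$.
\item He checks whether $Y$ is protected at the first multiple of $\Delta$ at which he is within distance $1$ of $E$.
\end{itemize}
If a gate is unprotected, he uses Lemma~\ref{lem:haven}. In a lion cell, he pretends that the lions chose option $1$ if $l_r$ protects $H$, and option $0$ otherwise.

\begin{claim}\label{claim:safe}
The man is not caught while following $L$. Up to time $|L|$, neither lion reaches $P'$, and $l_r$ does not reach $Q'$.
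\end{claim}

\begin{proof}
At time $0$, we have $d(l_r,Q)>94$, so a walk from $l_r$ through $Q$ to $P'$ or $Q'$ is longer than $104$. Hence
\begin{equation}\label{eq:rear}
d(l_r,P')\geq a+|A|>|L|+\rho+\delta_{i+1},\qquad d(l_r,Q')\geq a+|U|>|L|.
\end{equation}
The strict inequalities follow from~\eqref{eq:slack}, as $a+|U|-|A|$ is the value of $b_{i+1}$ after option $0$. A path from $l_f$ through $P$ to $P'$ is longer than $\rho+\delta_i+|A|\geq|L|+\rho$. A path through $Q$ has length at least $b+|V|$. By~\eqref{eq:update}, $b+|V|-|L|$ is the value of $a_{i+1}$ after a move consistent with the man's strategy, so it exceeds $\rho$. Both lions thus start more than $|L|+\rho$ from $P'$, and the claim follows.
\end{proof}

Assume now that the checks find the gates protected. Let $(L,U^*,V^*)$ be the routes of the option played, and $x'$ the new value. We use the following observation. If a simple path is obtained from a walk by deleting an initial part and some loops, of total length at most $3$, then the points at arc length $50$ along the walk and along the path are within distance $3$ of each other. The points at arc length $50$ along $U$ and $V$ are at distances $\approx85$ and $\approx83$ from $H$. A lion within distance $3$ of either point does not protect $H$ at the first check.

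\begin{claim}\label{claim:front}
At time $|L|$, the lion $l_f$ is in cell $i$ and $a_{i+1}(x')\leq d(l_f,P')\leq7$. In a man cell, $l_f$ does not protect $H$ at the first check.
\end{claim}

\begin{proof}
Take a lion that protects $Y$ at the second check. Its walk up to then, followed by a shortest path to $Y$, has length at most $|L|+\rho$. Both lions start more than $\rho+\delta_i$ from $P$, and $d(P,Y)=|A|$, so this walk avoids $P$ and passes through $Q$. As $d(Q,Y)\approx100$, the lion is $l_f$. At the check, it is within distance $2+\rho$ of $Y$, and at most two units of time remain. It therefore ends within distance $7$ of $P'$, and by Claim~\ref{claim:safe} it is still in cell $i$. Having passed through $Q$, it ends at distance at least $b+|V|-|L|$ from $P'$. This is the required bound if $V^*=V$.

Suppose that $l_f$ protects $H$ at the first check, as it does if $V^*=V'$. Erasing the loops in the above walk from $Q$ to $Y$ leaves a simple path shorter than $103$. By the observation, this path does not follow $V$. So it follows $V'$, the cell is a lion cell, and at the first check $l_f$ has passed $Q$ and is at a point $y$ of $V'$ at arc length between $46$ and $54$. Since $d(Q,y)+d(y,P')=|V'|$, the lion ends at distance at least $b+|V'|-|L|$ from $P'$.
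\end{proof}

\begin{claim}\label{claim:rear}
At time $|L|$, we have $d(l_r,Q')\geq b_{i+1}(x')$.
\end{claim}

\begin{proof}
If $U^*=U$, this follows from~\eqref{eq:update} and~\eqref{eq:rear}. If $U^*=U'$, then $l_r$ protects $H$ at the first check, by definition in a lion cell and by Claim~\ref{claim:front} in a man cell. Consider the walk of $l_r$ up to time $|L|$, followed by a shortest path to $Q'$. We must show that it has length at least $a+|U'|$, so we may assume that it is shorter than $103$. It then passes through $P$, and erasing the loops from there on leaves $U$ or $U'$. The observation excludes $U$, which gives the bound.
\end{proof}

By~\eqref{eq:rear}, the lion $l_r$ ends more than $\rho+\delta_{i+1}$ from $P'$. It is within distance $110$ of $P$ and has reached neither $P'$ nor $Q'$, so it is in one of the cells $i-2,i-1,i$. With Claims~\ref{claim:front} and~\ref{claim:rear}, this establishes Invariant~\ref{inv:man} at $P_{i+1}$, the names of the lions being exchanged. Each cell takes more than one unit of time, and the lemma follows.
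\end{proof}

\section{The Strategy of the Lions}\label{sec:lions}

The lions must be prepared for a man who slows down, turns around, or lingers in a room. We first show that he is lost once he is cut off at both ends of a cell.

\subsection{Catching the man inside a cell}

Let $z$ be the point of $MH$ at distance $1$ from $H$. The \emph{core} of a cell consists of the edges $DF$, $FF'$, $FM$, $MF'$, and $F'E$, the arcs $S(D,DF)$ and $S(E,EF')$, and the part of $MH$ from $M$ to $z$. The paths
\[
\Gamma_D=PDKZHz\qquad\text{and}\qquad\Gamma_E=P'EYK'ZHz
\]
are shortest paths of length less than $69$, whereas $d(M,z)=71$. Shortest paths to $P$ from the core pass through $D$, unless they start in the arc at $D$, and the same holds for $P'$ and $E$. This gives the following fact.

\begin{quote}
$(*)$\quad Suppose that $\im$ is in the core and at most $1/2$ along $MH$. A lion on $\Gamma_D$ that closes $DF$ at $D$ guards $\Gamma_D$, and a lion on $\Gamma_E$ that closes $EF'$ at $E$ guards $\Gamma_E$.
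\end{quote}

\begin{lemma}\label{lem:core}
Suppose that $\im$ is in the core, one lion guards $\Gamma_D$, and the other closes $EF'$ at $E$. Then the lions win. The same holds with the two ends of the cell exchanged.
\end{lemma}

\begin{proof}
The argument is the same for both ends. The point $\im$ is confined to the core. Let $w_D$ and $w_E$ be the points of $DF$ and $EF'$ at distance $\eta$ from $D$ and $E$. Wait until the second lion is on its arc. If $d(\im,E)\geq1$, this lion has time to step to $w_E$. Otherwise it guards $\Gamma_E$ by $(*)$ and keeps doing so. The first lion then goes to $w_D$, which takes less than $70$ units of time, while the man is more than $98$ away. Exchanging the ends if necessary, we may assume that one lion guards $\Gamma_D$, the other stands at $w_E$, and $\im$ is in the part of the core on the side of $w_E$ away from $E$.

The part $\Sigma$ of $A$ from $w_E$ to $w_D$ is a shortest path. The lion at $w_E$ walks along $\Sigma$ until it guards it. There are then three cases. If $\im$ is a plain point of $\Sigma$, Lemma~\ref{lem:pocket} applies. If $\im$ is between $w_D$ and $D$ or in $S(D,DF)$, this lion runs to $w_D$, arriving no later than $\im$ can, and Lemma~\ref{lem:traps}(a) applies. Otherwise $\im$ is on an edge at $M$ or in $S(F,FM)\cup S(F',F'M)$. While $\Sigma$ stays guarded, the lion on $\Gamma_D$ runs to $z$, again arriving in time. Lemma~\ref{lem:traps}(c) now applies with $v=M$.
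\end{proof}

\subsection{Running the program}

\begin{lemma}\label{lem:lions}
If the lions can win the program within a bounded number of instructions, then they can catch the man in bounded time from the starting points in Lemma~\ref{lem:man}.
\end{lemma}

\begin{proof}
The lions play the program in their heads, following their winning strategy. The chase is divided into rounds, one for each cell.

\begin{invariant}\label{inv:lions}
At the start of the round in cell $i$, with current value $x$, we have $\im=P_i$ and $a_i(x)>\rho$. The rear lion stands $a$ short of $P_i$, where $0\leq a\leq a_i(x)$. The front lion stands $b$ short of $Q_i$, where $-1/100\leq b\leq b_i(x)$, a negative $b$ meaning that it is past $Q_i$.
\end{invariant}

In a lion cell, the lions take the routes $U^*,V^*$ of the option chosen by their strategy. In a man cell, $V^*=V$, and $U^*$ is chosen below. We extend the routes backwards along their first edges. Measure time from the start of the round. Let $f(t)=d(\im,P)$, with a negative sign if $\im$ is behind $P$ on its edge, and let $g(t)=d(\im,P')$. With $s_0=b+|V^*|$, put
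\[
r(t)=\min\{t-a,\ f(t)\},\qquad s(t)=\operatorname{median}\{s_0-t,\ g(t),\ s_0+t\}.
\]
The rear lion stays at signed arc length $r(t)$ from $P$ along its route. The front lion stays at arc length $s(t)$ before $P'$ along its route. The round ends when $\im=P'$, or when the nondecreasing function $t+g(t)$ reaches $|A|+1$. We call the latter event the \emph{alarm}.

Throughout the round, $d(P,\im)+d(\im,P')\leq|A|+1$, so $\im$ is within distance $1/2$ of $A\cup B$. The functions $r$ and $s$ are $1$-Lipschitz, and they satisfy $f-a\leq r\leq f$ and $|s-g|<1/50$.

In a man cell, the rear lion chooses its route when $r$ first equals $4$, before $U$ and $U'$ separate. The point $\im$ is then on $FF'$ or on $FM$, at distance $\approx1$ from $F$. The lions read this as option $0$ or option $1$, respectively, and the rear lion takes the route of that option. In both kinds of cell, let $L$ be the man's route in the option played, and $x'$ the new value.

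Suppose first that $\im$ reaches $P'$, at a time $t$. Then $t\geq|L|$. By~\eqref{eq:update}, the distance from the front lion to $P'$ is
\[
s(t)=\max\{s_0-t,0\}\leq\max\{a_{i+1}(x'),0\}.
\]
If $a_{i+1}(x')\leq\rho$, the lions win by Lemma~\ref{lem:pocket}. Otherwise, we use $a_i(x)>\delta_i$ from~\eqref{eq:slack} to get
\[
|A|\geq r(t)=\min\{t-a,|A|\}\geq|L|-a_i(x).
\]
The rear lion is thus between $|U^*|-|A|\geq-1/100$ and $b_{i+1}(x')$ short of $Q'$. Invariant~\ref{inv:lions} holds for the next cell, with the roles of the lions exchanged. Since the lions win the program, \eqref{eq:test} shows that this can happen only a bounded number of times.

It remains to show that the lions win after an alarm. At the alarm, $s_0-t<g$, so $s=g$ if $t\geq1$. Moreover, $r=f$ unless $f+g>|A|+1-a$. In that exceptional case, $\im$ is at distance $\approx1/2$ from $A\cup B$, on $DK$, $MH$, or $EY$.

\emph{Case 1: $\im$ is outside the core.} Then $\im$ is a plain point on the route of one of the lions. If it is on $EY$ or $EP'$, the front lion is there. If it is on the route of the rear lion and $r=f$, the rear lion is there. In both situations Lemma~\ref{lem:pocket} applies.

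Otherwise, $\im$ is $\approx1/2$ along $DK$, and the rear lion stands at a plain point just behind it. The front lion is $\approx1/2$ past $Q$. It is on the shortest path that runs from $Q$ through $X^1,X^2,Z^1,Z^2$ and one unit into $ZK'$. It guards this path, which has length $\approx42$ and is more than $59$ away from $\im$. Lemma~\ref{lem:traps}(c) applies with $v=K$.

\emph{Case 2: $\im$ is in the core.} The rear lion closes $DF$ at $D$. Indeed, either $r=f$, or $\im$ is on $MH$ and $1\leq r\leq f$. We have $t\geq1$ unless $\im$ is between $P$ and $D$, and there $g\leq|A|$ gives $t\geq1$ as well. So $s=g$, and the front lion closes $EF'$ at $E$.

The lions keep closing these edges by running along their routes to $D$ and $E$. By $(*)$ and Lemma~\ref{lem:core}, it suffices that the rear lion gets onto $\Gamma_D$, or the front lion onto $\Gamma_E$, before $\im$ is more than $1/2$ along $MH$. This holds at once if $r\leq4$ or $s\leq4$ at the alarm, so assume $r,s>4$.

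If $\im$ is on $FF'$, then $r+s\leq|A|$. One lion therefore reaches its path in time at most $|A|/2-4\approx47$, while the distance from $FF'$ to $M$ is $\approx48$.

Otherwise, $\im$ is on an edge at $M$. Then one of the lions is using $U'$ or $V'$. In a lion cell this always holds. In a man cell it could fail only if $\im$ was on $FF'$ when the rear lion chose its route. To get from there to its present position, where $g>4$, it would have had to move a distance of at least $0.9$ away from $P'$, either back to $F$ or back from $F'$. This would increase $t+g$ by at least $1.8$, and the alarm would have come earlier.

A rear lion on $U'$ is on $\Gamma_D$ within time $\max\{r-60,0\}$, and a front lion on $V'$ is on $\Gamma_E$ within time $\max\{s-60,0\}$. Since $d(P,M)\approx51\approx d(M,P')$, neither time exceeds $d(\im,M)$, and both are $0$ if $\im$ is on $MH$. So the lion arrives in time.
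\end{proof}

We can now prove the results of Section~\ref{sec:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the program with start value $1/2$ from Lemma~\ref{lem:program}, and construct $G$ and $R$. All steps are effective, and the number of faces of $G$ is bounded in terms of $\CC$. The starting points in Lemma~\ref{lem:man} lie at rational distances along edges of lengths $2$ and $10$. The tracks of these edges have only horizontal and vertical segments, so the instance is rational. Lemmas~\ref{lem:man} and~\ref{lem:lions} give the two properties for the capture radii $0$ and $\ee$. Any other positive rational radius is obtained by scaling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
Fix a machine $\CC$ for which halting is undecidable.

(a) Use the program that is independent of $n$. The region does not depend on the start value, and the starting points have coordinates in $\QQ(\sqrt2)$.

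(b) By Lemmas~\ref{lem:program} and~\ref{lem:man}, the man can survive for at least as many units of time as $\CC$ takes steps. A computable bound on the capture time would give a computable bound on the length of every halting computation, and thus decide halting.

(c) Scale the instance so that $\Delta$ becomes $1$, and regard each move as a shortest path traversed in one unit of time. If $\CC$ halts, the lions answer each move as their continuous strategy does. A lion that meets the man during a move follows him to its end. If $\CC$ does not halt, the man uses his equitemporal strategy, so no lion ends a move at his position. Nor does he move onto a lion, since his strategy also works when the lions stand still in that period.

(d) Play on $G$ itself, with $\pi$ the identity. Meeting the image is now a capture, so Lemma~\ref{lem:pocket} is not needed, and in Lemma~\ref{lem:traps}(a) the second lion simply walks to $v$. The remaining proofs are unchanged.
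\end{proof}

\section{Concluding Remarks}

Theorem~\ref{thm:main} can be applied to a machine that searches for a contradiction in ZFC. If ZFC is consistent, this gives a rational instance in which two lions cannot catch the man, although ZFC cannot prove it.

Three questions remain open. First, our regions contain havens, so a man who may choose his starting point always beats two lions in them. Is it also undecidable whether two lions win from \emph{all} starting points? A proof along our lines would need havens from which the lions can expel the man, but only at the price of restarting the computation.

Second, our bound on the number of lakes comes from a universal machine and is very large. For how many lakes does the problem become undecidable?

Third, the construction depends on exact lengths and on the independence of $1$, $\sqrt2$, and $\sqrt5$. We do not know whether the continuous game is decidable on graphs with integer edge lengths, or whether the largest distance that the man can keep from two lions in a polygonal region can be approximated by an algorithm.

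\end{document}
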